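\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\aut}{\mathcal{A}}
\newcommand{\autb}{\mathcal{B}}
\newcommand{\autc}{\mathcal{C}}
\newcommand{\SL}{\mathsf{SeqStr}_{\mathsf{SL}}}
\newcommand{\SLR}{\mathsf{SeqStr}^{\mathsf{reg}}_{\mathsf{SL}}}
\newcommand{\map}{\mathsf{map}}
\newcommand{\join}{\mathsf{join}}
\newcommand{\strlen}{\mathsf{strlen}}
\newcommand{\seqlen}{\mathsf{seqlen}}
\newcommand{\pos}{\mathsf{pos}}

\title{A Dichotomy for Mapping Semilinear Functions\\ over String Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Programs often split a string, apply a function $f$ to every piece, and join the results. The straight-line theory of string sequences with length arithmetic is decidable, but it lacks the middle step, $\map_f$. We study which functions $f$ can be allowed. Our base logic is this theory extended with all regular operations, i.e., those computed by deterministic two-way transducers; it is still decidable. We consider total functions $f$ that are \emph{semilinear}, meaning that ``the $i$-th letter of $f(w)$ is $a$'' and ``$f(w)$ has length $i$'' can be expressed by automata with cost registers and linear arithmetic. Every total function that the logic computes from an input string is of this kind. For these $f$ we prove a dichotomy: satisfiability with $\map_f$ is decidable if $f$ is regular, and otherwise it is undecidable, even with one occurrence of $\map_f$. Which case holds can be decided from the automata describing $f$. Regularity is also the exact criterion for polyregular functions and for copyful streaming string transducers. The main step is a structure theorem: a semilinear function either yields an equality test for counters or is regular.
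\end{abstract}

\section{Introduction}\label{sec:intro}

The idiom \texttt{split}--\texttt{map}--\texttt{join} is a common way of processing paths, headers and comma-separated records. Hu, Chen, R\"ummer, Song and Wu~\cite{HCRSW25} introduced a logic of string sequences with splitting, joining, filtering, indexing and lengths, and proved that its straight-line fragment $\SL$ is decidable. It has no operation that applies a string function to every element. As they observe, Z3 offers such an operation, but solvers usually have no decision procedure for the resulting theories.

Positive results in this area are obtained one operation at a time. One shows that pre-images of cost-enriched finite automata (CEFAs) under the operation are again CEFAs, and then propagates constraints backwards~\cite{CHH+20,HCRSW25}. When no such construction is found, it is unclear whether a better method is needed or the problem is undecidable. For $\map_f$, it does not suffice that the logic can handle a single call of $f$, since a sequence triggers unboundedly many calls. Nor does the use of arithmetic in the code of $f$ settle the matter, since that arithmetic may be inessential.

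\smallskip
\noindent\emph{Contributions.}
Let $\SLR[f]$ be $\SL$ extended with all regular operations and with $\map_f$, for a fixed total string function $f$. We call $f$ semilinear if its output letters and output length can be described by CEFAs together with linear integer arithmetic. This covers every total function programmed in the logic itself, with computed indices and length tests. It also covers functions, such as interleaving, under which even pre-images of regular languages need not be regular.

Our main result (Theorem~\ref{thm:main}) is that, for semilinear $f$,
\[
\SLR[f]\text{ is decidable}\iff f\text{ is regular}\iff f\text{ has CEFA pre-images}.
\]
So for these extensions backward propagation is a complete method: where it cannot be applied, no decision procedure exists. The criterion is decidable, and in the positive case a transducer for $f$ can be computed. Regularity is also the criterion when $f$ is polyregular or is computed by a copyful streaming string transducer (Theorem~\ref{thm:growth}). These two classes model nested loops over positions and folds with string accumulators.

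The proof examines $f$ on inputs $u_0v_1^{t_1}u_1\cdots v_k^{t_k}u_k$. If the shape of the output depends on the large exponents in a non-affine way, we obtain an equality test, and $\map_f$ turns it into multiplication. The difficult direction is to build a two-way transducer for \emph{all} inputs from the absence of such behaviour. The description of $f$ may use a different run, with its own arithmetic side condition, for each output position. We show that these side conditions can be replaced by finitely many linear corrections to the position.

\smallskip
\noindent\emph{Organization.}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:example} gives an example. The logic is defined in Section~\ref{sec:logic} and the dichotomy is proved in Section~\ref{sec:main}. Section~\ref{sec:related} reviews related work and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

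The alphabet $\Sigma$ is finite and contains two distinct letters $\mathtt a,\mathtt b$. Positions of a string are numbered from $1$. A vector is \emph{positive} if all its entries are. We use the standard facts on linear integer arithmetic (LIA): it has quantifier elimination with congruences, its definable subsets of $\N^k$ are the finite unions of linear sets, and its definable functions are affine on each of finitely many definable pieces.

\smallskip
\noindent\textbf{Automata.}
A \emph{CEFA} is a nondeterministic finite automaton whose transitions carry vectors in $\Z^r$. The cost of a run is the sum of these vectors. We assume a single initial state, and allow final states to carry a cost and a label from a finite set. A function $g$ \emph{has CEFA pre-images} if, for each CEFA $\aut$, some CEFA has on each $w$ exactly the costs that $\aut$ has on $g(w)$.

A \emph{Parikh relation} consists of the pairs $(w,n)$, with $n\in\Z^k$, such that a given CEFA has an accepting run on $w$ whose cost $c$ satisfies a given LIA formula $\phi(c,n)$. For $k=0$ we speak of a \emph{Parikh language}. Parikh relations are closed under union, intersection and projection of integer components, and their emptiness is decidable~\cite{KR03}.

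An \emph{annotation} of $w$ labels its positions by letters of a further finite alphabet; a run is an example. A property of annotated strings is \emph{definable} if it is expressible in monadic second-order logic (MSO), equivalently, if it is regular.

\smallskip
\noindent\textbf{Cycle decomposition.}
Cut a path $\rho$ of a finite graph at the first visit of each vertex, and within each piece erase simple cycles as soon as they are closed. What remains is a \emph{skeleton} $\pi$ of bounded length that visits the same vertices. Let $n_\kappa$ count the erasures of the simple cycle $\kappa$. Inserting each $\kappa^{n_\kappa}$ into $\pi$ at the first visit of its base vertex gives a path $\pi(n)$ with the same endpoints and edge counts as $\rho$. A finite automaton reading $\rho$ can compute $\pi$, and each $n_\kappa$ up to a fixed threshold and modulo a fixed number.

\begin{lemma}\label{lem:sign}
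Consider a CEFA with one register.
\begin{enumerate}
\item If no accepting run has cost $0$, there is $m\ge1$ such that, for each $h\in\Z$, the accepting runs whose cost is at least $h$ and divisible by $m$ form a regular set.
\item Allow rational costs, and suppose that every accepting run has its cost in $\N$. Then the costs of transitions and final states can be replaced by natural numbers without changing the cost of any accepting run.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $m$ be a common multiple of the nonzero costs of simple cycles. Take an accepting run whose cost is divisible by $m$. If it had erased cycles of both signs, repeating one of them would give cost $0$. So these cycles have the same sign, and their total need only be counted up to a threshold.

(2) Remove useless states. No cycle is negative, so there is a least cost $\mu(q)$ of a path from the initial state to $q$. Add $\mu(p)-\mu(q)$ to each transition from $p$ to $q$, and add $\mu(q)$ to the final cost of $q$. Each new cost is nonnegative. It is an integer, being the cost of an accepting run or the difference of two such costs. \qed
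\end{proof}

\noindent\textbf{Regular functions.}
A string function is \emph{regular} if a deterministic two-way transducer computes it. Equivalently, it is an MSO transduction: the output positions are taken from a fixed number of copies of the input positions, and their presence, order and letters are definable~\cite{EH01}. Regular functions are closed under composition. In an \emph{MSO set interpretation}, the output positions are instead annotations of the input, again with definable presence, order and letters. We use the following case of~\cite[Theorem~1.5]{GLN26}.

\begin{proposition}[Gallot, Lhote and Nguy\~{\^e}n]\label{prop:gln}
A string function defined by an MSO set interpretation is regular if its output length is $O(|w|)$.
\end{proposition}

\section{Motivating Example}\label{sec:example}

Consider three ways of processing the fields of a record.
\begin{verbatim}
  const front = x => x.slice(0, x.length >> 1);
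  const back  = x => x.slice(x.length >> 1);
  fields.map(x => x + x);                 // (1)
  fields.map(front);                      // (2)
  fields.map(x => front(x) + back(x));    // (3)
\end{verbatim}
A single call of any of these callbacks is covered by the procedure of~\cite{CHH+20}. Callback~(1) is regular, and mapping it preserves decidability.

Callback~(2) behaves differently. On $\mathtt a^{2p}\mathtt b^{2q}$ its output contains $\max(0,q-p)$ letters $\mathtt b$, and
\[
2\max(0,q-p)-(q-p)=|p-q|.
\]
Suppose the fields have lengths $n_1,\dots,n_k$. A regular operation produces the strings $\mathtt a^{2n_j}\mathtt b^{2n_{j+1}}$. After mapping \texttt{front} over them, one length constraint can say that $\sum_j|n_j-n_{j+1}|=0$. The total length of the fields is then the product $k\cdot n_1$, and satisfiability becomes undecidable.

Callback~(3) performs the same index computation as~(2), but it is the identity. The classification must therefore depend on the function and not on its code.

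\section{A Theory of String Sequences with Map}\label{sec:logic}

The logic of~\cite{HCRSW25} has integer, string and sequence variables. Its operations include concatenation, $\mathsf{nth}$, element update, subsequence, $\mathsf{filter}$, $\mathsf{split}$, $\mathsf{matchAll}$, $\join$, $\strlen$ and $\seqlen$. A formula is a conjunction of equalities, regular constraints and linear integer constraints. It is \emph{straight-line} if the string and sequence equalities are acyclic definitions, at most one for each variable. Variables without a definition are \emph{inputs}. A sequence $(u_1,\dots,u_k)$ is encoded as $\dag u_1\dag\cdots\dag u_k\dag$.

A \emph{regular operation} takes a string or sequence to a string or sequence, and acts on encodings as a regular function. The logic $\SLR$ extends $\SL$ with all regular operations, given by their transducers. For a total function $f:\Sigma^*\to\Sigma^*$, the logic $\SLR[f]$ has the further operation
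\[
\map_f(u_1,\dots,u_k)=(f(u_1),\dots,f(u_k)).
\]

\begin{proposition}\label{prop:dec}
Regular functions have computable CEFA pre-images. Hence satisfiability of $\SLR[f]$ is decidable when $f$ is regular.
\end{proposition}
\begin{proof}
Let $g$ be an MSO transduction. A labelling of the positions of $g(w)$ by transitions of $\aut$ is an annotation of $w$. Being an accepting run is definable, and the cost is a sum over the annotated letters plus a final cost. A CEFA can guess the annotation, check it and compute the sum. Thus the backward propagation of~\cite{CHH+20,HCRSW25} applies to regular operations; final costs are handled by a case split on the final state. If $f$ is regular, so is $\map_f$: run the transducer between each two consecutive separators. \qed
\end{proof}

Write $z_w={\vdash}f(w){\dashv}$, where the two end markers are new letters.

\begin{definition}[Semilinear function]
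A total function $f$ is \emph{semilinear} if $\{(w,i)\mid z_w[i]=a\}$ is a Parikh relation for each $a\in\Sigma\cup\{\vdash,\dashv\}$.
\end{definition}

\begin{example}
Suppose a formula of $\SLR$, possibly also using the substring operation of~\cite{CHH+20}, determines a string variable $y$ as a total function of an input $x$. Constrain $y$ by a CEFA that counts the letters up to a guessed occurrence of $a$, or up to the end. Propagate backwards and eliminate the other inputs by Parikh's theorem. The result is a Parikh relation on $x$, so the function is semilinear. Another example is the interleaving of $w$ with its reversal.
\end{example}

\section{The Dichotomy}\label{sec:main}

\begin{theorem}\label{thm:main}
For a total semilinear function $f$, the following are equivalent.
\begin{enumerate}
\item Satisfiability of $\SLR[f]$ is decidable.
\item The function $f$ is regular.
\item The function $f$ has CEFA pre-images.
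\end{enumerate}
If they fail, satisfiability is undecidable for formulas with one occurrence of $\map_f$. Given the Parikh relations describing $f$, one can decide whether they hold and, if so, compute a two-way transducer for $f$.
\end{theorem}

\begin{theorem}\label{thm:growth}
Let $f$ be a total function that is polyregular or is computed by a copyful streaming string transducer. Satisfiability of $\SLR[f]$ is decidable if and only if $f$ is regular.
\end{theorem}

Until Section~\ref{sec:finish}, $f$ is semilinear. We first define \emph{flatness} and show that its failure gives undecidability (Section~\ref{sec:flat}). For flat $f$, we remove the arithmetic side conditions from its description (Sections~\ref{sec:tools}--\ref{sec:remove}) and then construct a transducer (Section~\ref{sec:transducer}).

\subsection{Flatness and undecidability}\label{sec:flat}

Let $P\ge1$. A \emph{$P$-break} of $z=z_w$ is its first position, its last position, or a position $p>P$ with $z[p]\ne z[p-P]$. The \emph{$P$-window} at $p$ is $z[p]\cdots z[p+P-1]$, cut off at the end of $z$. Breaks and windows determine $z$: if $p<p'$ are consecutive $P$-breaks, then
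\begin{equation}\label{eq:fill}
z[i]=z[p+((i-p)\bmod P)]\qquad\text{for }p\le i<p'.
\end{equation}

A \emph{family} is a parametrised string $w_t=u_0v_1^{t_1}u_1\cdots v_k^{t_k}u_k$, for $t\in\N^k$, with nonempty \emph{loops} $v_i$. We write $z_t$ for $z_{w_t}$. A \emph{cell} with \emph{apex} $t^*\in\Z^k$ is a set $t^*+Q\,\N_{>0}^k$ contained in $\N^k$. To \emph{shrink} it is to replace $Q$ by a multiple.

We often use the following \emph{density property}. Let $A\subseteq\Q^k$ be an affine subspace containing $t^*$ and $t^*+d$, for some positive $d$. The points of $A$ in a cell with apex $t^*$ include arbitrarily large grids spanning $A$. Hence they are not covered by finitely many proper affine subspaces of $A$.

\begin{definition}[Flat function]
A \emph{$P$-chart} of a family at $t^*$ consists of a cell with apex $t^*$ and finitely many affine functions, called \emph{sheets}, with the following property. For all $t$ in the cell, the sheets list the $P$-breaks of $z_t$ in increasing order, and the $P$-window at each sheet is independent of $t$. The function $f$ is \emph{flat} if every family has, at every apex, a $P$-chart for some $P$.
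\end{definition}

A \emph{comparator} is a function $\Delta:\N^2\to\Q_{\ge0}$ that vanishes exactly when $p=q$ and is a rational linear combination of $1$, $p$, $q$ and terms $|h(f(g(\mathtt a^p\mathtt b^q)))|$, with $g,h$ regular. The next lemma holds for every total $f$.

\begin{lemma}\label{lem:undec}
If $f$ has a comparator, then satisfiability of $\SLR[f]$ is undecidable, even with one occurrence of $\map_f$.
\end{lemma}
\begin{proof}
Let $s$ be an input sequence whose elements have lengths $n_1,\dots,n_k$. For each term of the comparator, a regular operation computes from $s$ the sequence of the strings $g(\mathtt a^{n_j}\mathtt b^{n_{j+1}})$, for $j<k$. Applying $\map_f$, $\map_h$, $\join_\varepsilon$ and $\strlen$ gives the sum of that term over $j$. The sums of $1$, $n_j$ and $n_{j+1}$ are lengths of results of regular operations. So $\sum_{j<k}\Delta(n_j,n_{j+1})=0$ is a linear constraint, and it says that all $n_j$ are equal. Together with
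\[
\seqlen(s)=k,\qquad \strlen(\mathsf{nth}(s,0))=n,\qquad \strlen(\join_\varepsilon(s))=m,
\]
it expresses $m=kn$ for positive integers. A fresh input for each product gives a reduction from Hilbert's tenth problem~\cite{Mat93}.

No argument of $\map_f$ depends on a result of $\map_f$. We may therefore concatenate all these arguments and a dummy element, apply $\map_f$ once, and recover the parts as subsequences. \qed
\end{proof}

\begin{lemma}\label{lem:kink}
If $f$ is not flat, it has a comparator.
\end{lemma}
\begin{proof}
Take a family and an apex $t^*$ with no chart. By Parikh's theorem, each relation $z_t[i]=a$ is LIA-definable in $(t,i)$. Eliminate quantifiers and let $P$ be a common multiple of the moduli. If $p$ is a $P$-break, one of these relations holds at $p$ and fails at $p-P$, so some inequality changes its truth value between them. For fixed $t$, each inequality does so for at most $P$ values of $p$. Hence the number of $P$-breaks has a bound $K$ independent of $t$.

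For $j\le K$, consider the position of the $j$-th break and a positive number coding its window, both taken to be $0$ if there is no such break. These $2K$ functions of $t$ are LIA-definable, and each has the form $|h(f(w_t))|$ with $h$ regular. If each were affine on some cell, we would have a chart on a common cell, since a bounded affine function is constant. So one of them, $\varphi$, is affine on no cell.

Let $Q$ be a large multiple of all moduli that define the affine pieces of $\varphi$, and put $\Phi(x)=\varphi(t^*+Qx)$ for $x\in\N_{>0}^k$. The congruences no longer depend on $x$, and each inequality depends only on the sign of a linear form in $x$. Thus finitely many hyperplanes through $0$ divide the open orthant into relatively open cones, and $\Phi$ is affine on each cone. Call the full-dimensional cones chambers. Since $\Phi$ is not affine, one of two cases occurs.

\emph{Case 1: two chambers carry different affine functions.} Then so do two chambers with a common wall; let $A$ and $A'$ be their functions. Choose a positive integer point $x_0$ on this wall and on no other hyperplane. Choose an integer vector $e$ crossing the wall towards the second chamber, such that $A'-A$ does not vanish identically on the span of $x_0$ and $e$. Put $\psi(s,y)=(\Phi-A)(sx_0+ye)$. For some $R$ and all integers $s>R|y|$, we have $\psi=0$ if $y<0$, and $\psi=\alpha s+\beta y+\gamma$ if $y>0$, where $(\alpha,\beta,\gamma)\ne0$. Substitute
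\[
s=LR'(p+q+1),\qquad y=L(2p-2q-1),
\]
choosing first $R'>2R$ large and then $L$ large. The result is $0$ for $p\le q$. For $p>q$ it has the sign of the first nonzero number among $\alpha,\beta,\gamma$. Multiply by that sign and add the same function with $p$ and $q$ exchanged. This gives $\Delta$.

\emph{Case 2: all chambers carry the same function $A$.} Choose $x_0$ with $\Phi(x_0)\neq A(x_0)$ and an integer vector $e$ on none of the hyperplanes, and define $\psi$ as before. For some $R$ and all $s>R|y|$, we have $\psi(s,y)=0$ if $y\ne0$, while $\psi(s,0)$ is a nonzero affine function of $s$. Take $s=R'(p+q+1)$ with $R'$ large, and $\Delta=\pm(\psi(s,0)-\psi(s,p-q))$.

In both cases the exponents $t$ at which $\varphi$ is evaluated are affine functions $\N^2\to\N$ of $(p,q)$. Their coefficients are therefore natural numbers, and $\mathtt a^p\mathtt b^q\mapsto w_t$ extends to a regular function. \qed
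\end{proof}

\subsection{Charts and inseparable languages}\label{sec:tools}

We first turn the side conditions in the description of $f$ into equations.

\begin{lemma}\label{lem:normal}
There is a CEFA $\autb$ with costs $(\iota,c)\in\Z\times\Z^r$ such that $z_w[i]=a$ if and only if some accepting run on $w$ has label $a$, $\iota=i$ and $c=0$.
\end{lemma}
\begin{proof}
Fix $a$ and a final state of the CEFA for $a$. Consider the pairs $(x,i)$ where $x$ counts the transitions of an accepting run ending in this state, and the cost of that run satisfies the LIA formula together with $i$. They form a finite union of linear sets. Each $x$ occurs with finitely many $i$, so every nonzero period has a nonzero $x$-part. A pair arising from $w$ is thus a base vector plus at most $|w|$ periods. The new automaton simulates the run, guesses a linear set, and adds at most one period per letter to its base vector. It outputs the $i$-part of this sum as $\iota$, and the $x$-part minus the actual transition counts as $c$. \qed
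\end{proof}

Fix $\autb$. The effect of a loop can be bounded independently of its context.

\begin{lemma}\label{lem:loop}
For each nonempty string $v$ there are $P(v)\ge1$ and a finite set $S(v)\subseteq\Q$ with the following property. For every multiple $P$ of $P(v)$ and all strings $u,u'$, there is a constant $C$ such that, for all $t$, each $P$-break of $z_{uv^tu'}$ is within distance $C$ of $\xi t$ for some $\xi\in S(v)$.
\end{lemma}
\begin{proof}
For states $p,q$, the condition ``some path from $p$ to $q$ on $v^t$ has cost $(i,0)-y$'' is LIA-definable in $(t,i,y)$. Eliminate quantifiers in these finitely many formulas. Let $P(v)$ be a common multiple of the moduli. Let $S(v)$ contain $-\alpha/\beta$ for each inequality in which $t$ has coefficient $\alpha$ and $i$ has coefficient $\beta\ne0$. For fixed $u,u'$, the relation $z_{uv^tu'}[i]=a$ is a finite disjunction of these formulas, with constants in place of $y$. As in Lemma~\ref{lem:kink}, at a $P$-break $i$ one of the inequalities changes its truth value between $i-P$ and $i$. \qed
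\end{proof}

Say that $P$ \emph{suits} a family if each loop is a power of some $v$ with $P(v)\mid P$. The number of $P$-breaks then stays bounded when a single exponent grows. Two affine functions are \emph{comparable} if the coefficients of the variables in their difference are all $\ge0$ or all $\le0$. The sheets of a chart are pairwise comparable, because their order is fixed on a cell.

\begin{lemma}\label{lem:chart}
Suppose a family has a $P_0$-chart at $t^*$.
\begin{enumerate}
\item Let $G$ be a finite set of pairwise comparable affine functions that contains the sheets and whose members are integers at $t^*$. For every $R$, the cell can be shrunk so that the following holds for all $g,h\in G$ and all integers $|\delta|\le R$. The value $g(t)$ is an integer, and neither the sign of $g(t)+\delta-h(t)$ nor the letter $z_t[g(t)+\delta]$, possibly undefined, depends on $t$.
\item The family has a $P$-chart at $t^*$ for every $P$ that suits it.
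\end{enumerate}
\end{lemma}
\begin{proof}
(1) By comparability, each difference $g-h$ is constant, or tends to $+\infty$ or $-\infty$ uniformly as the cell shrinks. This fixes the signs. Shrinking also makes each $g$ integral and constant modulo $P_0$. The letters are then fixed by~\eqref{eq:fill}.

(2) Let $R_0$ exceed $P+P_0$ and every constant difference of two sheets. Apply~(1) to the sheets with $R=R_0+P$. For a sheet $s$ and $0\le\delta\le R_0$, whether $s(t)+\delta$ is a $P$-break is then independent of $t$, and so is its $P$-window. It remains to exclude other $P$-breaks.

Any other one lies between consecutive sheets $s,s'$ with $s'-s$ nonconstant. By~\eqref{eq:fill}, within $[s(t)+P,s'(t))$ being a $P$-break depends only on the residue modulo $P_0$. So there is one at an offset in $[P,P+P_0)$ from $s$. It is present for every $t$ in the cell, and so is its whole residue class up to $s'(t)$. Increasing an exponent on which $s'-s$ depends now gives unboundedly many $P$-breaks, which is impossible. \qed
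\end{proof}

The families to which we apply flatness come from the next lemma. It adapts the method of Clemente, Czerwi\'nski, Lasota and Paperman~\cite{CCLP17} from two languages to several.

\begin{lemma}\label{lem:family}
Let $L_0,\dots,L_m$ be Parikh languages that have no regular supersets with empty intersection. Then there are a family $w_t$, an apex $t^*$ and positive integer vectors $d_0,\dots,d_m$ such that $w_{t^*+nd_j}\in L_j$ for all $j$ and all large $n$.
\end{lemma}
\begin{proof}
Consider the accepting runs of the product of the $m+1$ automata. Such a run is \emph{$j$-good} if its $j$-th component satisfies the LIA formula for $L_j$. Two runs are \emph{$Q$-equivalent} if they have the same skeleton and their cycle counts agree up to threshold $Q$ and modulo $Q$.

Let $R_j$ consist of the strings on which the $j$-th automaton has an accepting run all of whose extensions to an accepting product run are $Q$-equivalent to a $j$-good run. This is a regular superset of $L_j$. So some string lies in every $R_j$. Combining its $m+1$ runs gives a $Q$-class that contains a $j$-good run for every $j$. By cycle decomposition, these can be taken to be $\pi(n_0),\dots,\pi(n_m)$, where the vectors $n_j$ agree up to threshold $Q$ and modulo $Q$.

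For fixed $\pi$, the set of $n$ for which $\pi(n)$ is $j$-good is LIA-definable. Let $Q$ range over the factorials and pass to a subsequence. We may assume that $\pi$ is fixed and that $n_j=b_j+H_jy_j$ lies in a fixed linear set of $j$-good vectors, with period matrix $H_j$. We may also assume that all entries of $y_j$ tend to infinity, by absorbing the constant ones into $b_j$.

Agreement up to threshold $Q$ implies that the vectors $d_j=H_j\mathbf 1$ have the same support, and that the $b_j$ agree outside it. The system $b_0+H_0y_0=\dots=b_m+H_my_m$ is solvable modulo every positive integer, hence over $\Z$. Let $t^*$ be the common value for an integer solution. Then $t^*+nd_j=b_j+H_j(y_j+n\mathbf 1)$ is $j$-good for large $n$. The family consists of the inputs of $\pi(t)$, with the coordinates outside the support held fixed. \qed
\end{proof}

\subsection{Finitely many corrections suffice}\label{sec:correct}

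In this subsection and the next, $f$ is flat.

A \emph{$P$-witness} on $w$ is a pair $\beta=(\sigma,\sigma')$ of accepting runs of $\autb$ whose labels either differ or are the same end marker. Put $\iota(\beta)=\iota(\sigma)$ and
\[
c(\beta)=\bigl(c(\sigma),\ c(\sigma'),\ \iota(\sigma)-\iota(\sigma')-P\bigr),
\]
omitting the term $-P$ in the second case. The witness is \emph{valid} if $c(\beta)=0$. The values $\iota(\beta)$ of the valid $P$-witnesses are exactly the $P$-breaks. In a family of strings annotated with a witness, $\iota$ and $c$ are affine functions of the exponents.

\begin{lemma}\label{lem:sheet}
Let a family be annotated with a $P$-witness, and suppose that $c$ vanishes at $t^*$ and at $t^*+d$, for some positive $d$. Then every $P$-chart at $t^*$ has a sheet of the form $\iota+\lambda\cdot c$, with $\lambda$ a rational vector.
\end{lemma}
\begin{proof}
At each point of the cell where $c=0$, the value of $\iota$ is that of some sheet. By density, one sheet $s$ agrees with $\iota$ on the whole affine space $c=0$. So $s-\iota$ is a linear combination of the components of $c$. \qed
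\end{proof}

Thus an invalid witness still locates a break, once its position is corrected by $\lambda\cdot c$. So far both $P$ and $\lambda$ depend on the family. We now choose one modulus and finitely many corrections for all families.

Let $\aut$ be the product of $24$ copies of $\autb$, so that a run of $\aut$ can carry twelve witnesses. Write $\iota_j,c_j$ for the data of the $j$-th witness, and $\iota_j(\kappa),c_j(\kappa)$ for the amounts that a cycle $\kappa$ of $\aut$ adds to them. Let $v_\kappa$ be the input read by $\kappa$. Define $M$ and $\Lambda$ as follows.
\begin{itemize}
\item $M$ is a common multiple of the numbers $P(v_\kappa)$, over all simple cycles $\kappa$.
\item Consider the systems $\iota_j(\kappa)+\lambda\cdot c_j(\kappa)=\xi_\kappa$ $(\kappa\in K)$ in the unknown $\lambda$, where $j\le4$, $K$ is a set of simple cycles, and $\xi_\kappa\in S(v_\kappa)$. There are finitely many. The set $\Lambda$ contains one rational solution of each solvable system.
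\end{itemize}

\begin{lemma}\label{lem:key}
Let a family $w_t$ with loops $v_1,\dots,v_k$ be annotated with four $M$-witnesses. Suppose they are valid at $t^*+nd$ for all large $n$, where $d$ is a positive integer vector. Fix a $P$-chart at $t^*$, where $P$ is a multiple of $M$ and of all $P(v_i)$. Then there are $\lambda_1,\dots,\lambda_4\in\Lambda$ such that the functions $\theta_j=\iota_j+\lambda_j\cdot c_j$ and the sheets are pairwise comparable.
\end{lemma}

The loops $v_i$ may be much longer than the simple cycles of $\aut$. We will insert these short cycles as additional loops. This changes the input, and may change the behaviour of $f$. The eight spare witnesses ensure that the relevant sheets keep their coefficients.

\begin{proof}
On the ray $t^*+nd$, each $\iota_j$ eventually lies weakly between two fixed consecutive sheets. Name these eight sheets $s_5,\dots,s_{12}$, with repetitions allowed. It suffices to make $\theta_1,\dots,\theta_4,s_5,\dots,s_{12}$ pairwise comparable. Indeed, $\theta_j=\iota_j$ on the ray and $d$ is positive. So the coefficients of $\theta_j$ then lie between those of its two sheets, and $\theta_j$ is comparable with every sheet.

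\emph{Step 1: witnesses for the sheets.}
For each $t$ in the cell, choose valid $P$-witnesses at the positions $s_5(t),\dots,s_{12}(t)$. With the four given witnesses they form a run of $\aut$. View its part on $v_i^{t_i}$ as a path in the graph whose edges are the paths of $\aut$ reading $v_i$, and rearrange it by cycle decomposition. This preserves the input, the first four witnesses and all costs. The run now belongs to one of finitely many parametrised runs $\rho_n$, in which the part for the $i$-th loop has the form
\[
\pi_0\,\gamma_1^{n_{\gamma_1}}\,\pi_1\cdots\gamma_m^{n_{\gamma_m}}\,\pi_m .
\]
Here each $\pi$ reads a power of $v_i$, and each cycle $\gamma$ reads $v_i^{e_\gamma}$ for some $e_\gamma\ge1$. We say that $\gamma$ \emph{belongs to} $i$. The input of $\rho_n$ is $w_{t(n)}$, for an affine map $t(n)$.

For each parametrised run, the conditions $c_l=0$ and $\iota_l=s_l(t(n))$, for $5\le l\le12$, define a finite union of linear sets of vectors $n$. The images of all these linear sets under $t(n)$ cover the cell. Choose a positive integer vector $y$ that is parallel to none of the images of less than full dimension. Infinitely many of the points $t^*+h!\,y$ lie in one image, which therefore has full dimension. The lattice generated by its periods contains $h!\,y$ for large $h$. Hence $t^*$ is its base vector plus an integer combination of its periods.

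Fix this linear set, and absorb into the paths $\pi$ the cycles whose exponent is constant on it. Let $H$ be the span of its periods and $d'$ their sum. We obtain:
\begin{enumerate}
\item[(a)] There is an integer vector $n^*$ with $t(n^*)=t^*$ at which all of $c_1,\dots,c_{12}$ vanish.
\item[(b)] On $n^*+H$ we have $c_l=0$ and $\iota_l=s_l(t(n))$ for $l\ge5$. The map $t(n)$ sends $n^*+H$ onto $\Q^k$, and $d'\in H$ is positive.
\item[(c)] There is a positive $d''$ such that $c_1,\dots,c_4$ vanish at $n^*+d''$.
\end{enumerate}
For (c), note that by (b) some cycle belongs to each $i$. So a positive rational $d''$ with $t(n^*+d'')=t^*+d$ exists.

\emph{Step 2: inserting short cycles.}
Each $\gamma$ is a closed path of $\aut$, so its transitions can be partitioned into simple cycles $\kappa$. We treat different occurrences of a simple cycle as distinct. Let $\gamma(x)$ be $\gamma$ with $x_\kappa$ additional copies of each such $\kappa$, inserted at a visit of its base state. In $\rho_n$ replace
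\[
\gamma^{n_\gamma}\qquad\text{by}\qquad\gamma^{a_\gamma}\,\gamma(x)\,\gamma^{b_\gamma}.
\]
This is an annotated family with exponents $(a,b,x)$. Its transition counts are those of $\rho_{a+b+\mathbf 1}$, plus $x_\kappa$ copies of each $\kappa$. The number $P$ suits it, so by flatness and Lemma~\ref{lem:chart}(2) it has a $P$-chart at the apex $(n^*-\mathbf 1,0,0)$. Let $Q$ be the modulus of its cell.

Fix $l\ge5$. The function $c_l$ vanishes at the apex. It is unchanged in the positive direction that gives the value $d'_\gamma$ to $a_\gamma$, to $b_\gamma$, and to $x_\kappa$ for each $\kappa$ in $\gamma$. By Lemma~\ref{lem:sheet}, the new chart has a sheet $\theta_l=\iota_l+\lambda_l\cdot c_l$. The coefficient of both $a_\gamma$ and $b_\gamma$ in it is $\theta_l(\gamma)=\iota_l(\gamma)+\lambda_l\cdot c_l(\gamma)$.

A sheet gives the break of a fixed rank, so its value depends only on the input string. Let $\gamma,\gamma'$ be consecutive cycles belonging to $i$. Increasing $b_\gamma$ by $Qe_{\gamma'}$ produces the same input as increasing $a_{\gamma'}$ by $Qe_\gamma$. Thus $\theta_l(\gamma)/e_\gamma$ is the same for all $\gamma$ belonging to $i$. In other words, the expression $\iota_l+\lambda_l\cdot c_l$, evaluated on $\rho_n$, is an affine function of $t(n)$. By (b), that function is $s_l$. Hence
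\begin{equation}\label{eq:coef}
\theta_l(\gamma)/e_\gamma\ \text{ is the coefficient of $t_i$ in $s_l$, whenever $\gamma$ belongs to $i$.}
\end{equation}

\emph{Step 3: varying only the short cycles.}
Fix $a=n^*+(Q-1)\mathbf 1$ and $b=Q\mathbf 1$, leaving a family in $x$ alone. The number $M$ suits it, so it has an $M$-chart at the apex $x^*=-2Q\mathbf 1$. Shrink its cell so that $(a,b,x)$ stays in the cell of Step~2.

At $x^*$ the transition counts are formally those of $\rho_{n^*}$, so $c_1,\dots,c_4$ vanish there. They are unchanged in the positive direction $x_\kappa=d''_\gamma$, for $\kappa$ in $\gamma$. By Lemma~\ref{lem:sheet}, for each $j\le4$ the $M$-chart has a sheet $\theta_j=\iota_j+\lambda_j\cdot c_j$. By Lemma~\ref{lem:loop}, the coefficient $\theta_j(\kappa)$ of $x_\kappa$ lies in $S(v_\kappa)$. We may therefore take $\lambda_j\in\Lambda$ without changing these coefficients.

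For $l\ge5$, the value of $\theta_l$ on this cell is a $P$-break. Since $M$ divides $P$, it is within distance $P$ of an $M$-break. By density, $\theta_l$ differs from one of the $M$-sheets by a constant. So $\theta_1,\dots,\theta_{12}$ are pairwise comparable as functions of $x$.

Finally, $\theta_j(\gamma)$ is the sum of the $\theta_j(\kappa)$ over the $\kappa$ in $\gamma$. The twelve vectors $(\theta_j(\gamma)/e_\gamma)_\gamma$ are thus pairwise comparable coordinatewise. For $j\le4$ their entries are the coefficients of $\theta_j$ on the original family. For $j\ge5$ they are the coefficients of $s_j$, by~\eqref{eq:coef}. \qed
\end{proof}

\subsection{Removing the side conditions}\label{sec:remove}

A \emph{break statement} $\Psi(w,p_1,\dots,p_4)$ says that $p_1,\dots,p_4$ are $M$-breaks of $z_w$. It may also prescribe their $M$-windows, inequalities $p_j<p_l$ or $p_j\le p_l$, and the absence of $M$-breaks strictly between certain pairs. Its negation is a Parikh relation, since a violation can be read from $|z_w|$ and the letters at boundedly many positions.

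\begin{lemma}\label{lem:stable}
Let $V$ be a Parikh language of strings annotated with four valid $M$-witnesses, and let $\Psi$ be a break statement such that $\Psi(w,\iota_1,\dots,\iota_4)$ holds throughout $V$. Then $V$ is covered by regular sets $R_\lambda$, for $\lambda\in\Lambda^4$, of strings annotated with four $M$-witnesses, not necessarily valid, such that throughout $R_\lambda$ we have
\[
\Psi(w,\theta_1,\dots,\theta_4),\qquad\text{where }\theta_j=\iota_j+\lambda_j\cdot c_j .
\]
\end{lemma}
\begin{proof}
Let $L_\lambda$ be the Parikh language of annotated strings on which $\Psi(w,\theta_1,\dots,\theta_4)$ fails, including those where some $\theta_j$ is not an integer. Suppose that $V$ and the $L_\lambda$ have regular supersets with empty intersection. Then take for $R_\lambda$ the complement, among the annotated strings, of the superset of $L_\lambda$.

Otherwise Lemma~\ref{lem:family} gives an annotated family and an apex $t^*$, with a positive ray in $V$ and one in each $L_\lambda$. Take a $P$-chart of the underlying family, where $P$ is a multiple of $M$ and of all $P(v_i)$. Choose $\lambda$ by Lemma~\ref{lem:key}, and let $G$ consist of the sheets and the $\theta_j$. Since $\theta_j(t^*)=\iota_j(t^*)$ is an integer, Lemma~\ref{lem:chart}(1) applies; use it with $R=3P$.

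We claim that the truth of $\Psi(w_t,\theta_1(t),\dots,\theta_4(t))$ is constant on the resulting cell. For being an $M$-break, for windows and for inequalities, this is immediate. Suppose that for some $t$ an $M$-break $p$ lies strictly between $\theta_j(t)$ and $\theta_l(t)$. Let $g\in G$ have the largest value $g(t)\le p$. There is no $P$-break in $(g(t),p]$. So if $p>g(t)+2P$, then $p-P$ is also an $M$-break in the same interval. We may thus assume that $p=g(t)+\delta$ with $0\le\delta\le2P$. By Lemma~\ref{lem:chart}(1), $g+\delta$ is then an $M$-break between $\theta_j$ and $\theta_l$ on the whole cell. This proves the claim.

The cell meets the ray in $V$, where $\theta_j=\iota_j$ and $\Psi$ holds. It also meets the ray in $L_\lambda$, where $\Psi$ fails. This is a contradiction. \qed
\end{proof}

A \emph{pair automaton} for $f$ is a CEFA with two registers whose accepting runs on $w$ yield exactly the costs $(i,j)$ with $1\le i\le j\le|z_w|$, each with the label $(z_w[i],z_w[j])$. It has no side condition.

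\begin{proposition}\label{prop:pair}
Every flat semilinear function has a pair automaton.
\end{proposition}
\begin{proof}
First apply Lemma~\ref{lem:stable} to the valid quadruples with $\iota_1<\iota_3<\iota_2$ and the statement that prescribes $p_1<p_3<p_2$. Let $E$ be the regular set of all $(w,\beta_1,\beta_2)$ that extend to a member of some $R_\lambda$. If $\beta_1,\beta_2$ are valid, then $\theta_1=\iota_1$ and $\theta_2=\iota_2$ for every $\lambda$. So a valid pair with $\iota_1<\iota_2$ belongs to $E$ exactly when an $M$-break lies strictly between its positions. Consequently, the valid pairs at \emph{consecutive} $M$-breaks form a Parikh language.

Now consider the statements which say that $p_1<p_2$ and $p_3<p_4$ are pairs of consecutive $M$-breaks with prescribed windows, and which specify either that $p_2\le p_3$ or that the two pairs coincide. There are finitely many. By the previous paragraph, the valid quadruples satisfying any one of them form a Parikh language, so Lemma~\ref{lem:stable} applies again.

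The pair automaton guesses a statement, a vector $\lambda$ and an annotation in $R_\lambda$. By Lemma~\ref{lem:sign}(2), applied to an automaton for $R_\lambda$, each of $\theta_1$, $\theta_2-\theta_1$, $\theta_3$ and $\theta_4-\theta_3$ is a sum of natural weights. The automaton obtains $i$ by adding to $\theta_1$ an arbitrary selection of the units that make up $\theta_2-\theta_1$. It remembers their number modulo $M$ and whether all were selected. By~\eqref{eq:fill}, this and the windows determine $z_w[i]$. It obtains $j\in[\theta_3,\theta_4]$ and $z_w[j]$ in the same way. If the pairs coincide, every unit selected for $i$ must also be selected for $j$.

Every accepting run gives a correct output, because the statement holds throughout $R_\lambda$. Every pair $i\le j$ is obtained, because the sets $R_\lambda$ cover the valid quadruples. \qed
\end{proof}

\subsection{From a pair automaton to a transducer}\label{sec:transducer}

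\begin{proposition}\label{prop:regular}
Every total function with a pair automaton is regular.
\end{proposition}
\begin{proof}
Let $\autc$ be the pair automaton. We ignore the empty input, which does not affect regularity. A \emph{pointer} $x$ is an accepting run of $\autc$ with a choice of one of its two registers. It has a position $\pos(x)$ and the label $z_w[\pos(x)]$. Pointers with different labels have different positions. Lemma~\ref{lem:sign}(1), applied to differences of positions, therefore gives $m$ such that ``$x,x'$ have different labels and $\pos(x)-\pos(x')=m$'' is definable. By Lemma~\ref{lem:sign}(2), ``$\pos(x)=h$'' is definable for each constant $h$.

A \emph{marker} is such a pair $(x,x')$, or a pointer $x$ with $\pos(x)\le m$. Its position and label are those of $x$. The positions of markers are the $m$-breaks and the positions up to $m$. It is definable whether a pointer $y$ has the position of a given marker. For a pair $(x,x')$, this says that $y$ has the label of $x$ and $\pos(y)-\pos(x')=m$. For the other markers, one compares with constants.

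For markers $\mu,\mu'$, we have $\pos(\mu)\le\pos(\mu')$ if and only if some accepting run of $\autc$ has its first pointer at $\mu$ and its second at $\mu'$. So this order is definable. Keep the lexicographically least marker at each position. The successor $\mu'$ of a kept marker $\mu$ is definable. By Lemma~\ref{lem:sign}(2), $\pos(\mu')-\pos(\mu)$ is a sum, over the input positions $q$, of bounded natural weights $\omega(\mu,q)$, and these weights are definable.

Consider the triples $(\mu,q,h)$, where $\mu$ is a kept marker other than the last and $1\le h\le\omega(\mu,q)$. Order them by $\pos(\mu)$, then $q$, then $h$. The triples with first component $\mu$ have the ranks $\pos(\mu),\dots,\pos(\mu')-1$. The rank $i$ of a triple is definable modulo $m$. Moreover, $z_w[i]$ is the label of the last marker, up to $\mu$, whose position is congruent to $i$ modulo $m$. Discarding the first triple gives an MSO set interpretation of $f(w)$. Its length is $O(|w|)$, since $|z_w|$ is a cost of $\autc$. Proposition~\ref{prop:gln} completes the proof. \qed
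\end{proof}

\subsection{Proofs of the theorems}\label{sec:finish}

\begin{proof}[of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:dec}, (2) implies (1) and (3). Under (3), a pair automaton is obtained from the pre-images of the CEFAs that guess two positions $i\le j$ with given letters, treating the end markers in their finite control. So (3) implies (2), by Proposition~\ref{prop:regular}. If $f$ is not regular, then it is not flat, by Propositions~\ref{prop:pair} and~\ref{prop:regular}. Lemmas~\ref{lem:kink} and~\ref{lem:undec} then give undecidability with one occurrence of $\map_f$.

To decide the criterion, run two searches in parallel. The first enumerates the total regular functions $g$ and tests whether $f=g$. The functions differ exactly when, for some $w$, the strings ${\vdash}f(w){\dashv}$ and ${\vdash}g(w){\dashv}$ have different letters at a common position. This is nonemptiness of a Parikh relation.

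The second search enumerates families and apexes. It computes the functions $\Phi$ from the proof of Lemma~\ref{lem:kink} and looks for one that is not affine. This test is decidable: $\Phi$ is affine exactly when its first differences are constant, which is an LIA sentence. If $f$ is not regular, the search succeeds. If it succeeds, that proof yields a comparator, so $f$ is not regular by Lemma~\ref{lem:undec} and Proposition~\ref{prop:dec}. Thus exactly one search terminates. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:growth}]
Polyregular functions are those defined by MSO interpretations whose output positions are tuples of input positions~\cite{BKL19}. A copyful streaming string transducer is a deterministic automaton with string registers updated by concatenation~\cite{FR21}. In both cases $|f(w)|$ is computed by an $\N$-weighted automaton. In both cases $f$ is regular if $|f(w)|=O(|w|)$, by Proposition~\ref{prop:gln} and by~\cite{FR21}, respectively. By Proposition~\ref{prop:dec} and Lemma~\ref{lem:undec}, it suffices to find a comparator when the growth is not linear.

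The ambiguity criteria of Weber and Seidl~\cite{WS91} then give strings such that
\[
F(n)=|f(u_0v_1^nu_1v_2^nu_2)|\ \ge\ n^2\qquad\text{for all large }n.
\]
The sequence $F$ is $\N$-rational. Every such sequence is a merge of sequences that are eventually zero or have a dominating positive root~\cite[Chapter~8]{BR11}. So on some arithmetic progression, $F(en+r)=R(n)\alpha^n+O(\alpha_0^n)$, where $0\le\alpha_0<\alpha$ and $R$ is a polynomial with positive leading coefficient. The lower bound forces $\alpha>1$, or $\alpha=1$ and $\deg R\ge2$. In either case the second differences are eventually positive. After adding a multiple of $e$ to $r$, the function $F'(n)=F(en+r)$ is strictly convex on $\N$. Then $F'(2p)+F'(2q)-2F'(p+q)$ is a comparator. \qed
\end{proof}

\section{Related work}\label{sec:related}

\noindent\textbf{String constraint solving.}
Lin and Barcel\'o~\cite{LB16} introduced straight-line constraints with transducers and lengths. Chen et al.~\cite{CHL+19} gave semantic conditions for backward propagation that cover two-way transducers in the absence of integers. CEFAs were introduced in~\cite{CHH+20} and applied to string sequences in~\cite{HCRSW25}, which is the closest work. Proposition~\ref{prop:dec} is a routine application of their method. Undecidability is known for particular extensions, such as replacement by a variable string together with lengths~\cite{CCH+18}. We know of no earlier result in this setting that separates a whole semantic class of operations into decidable and undecidable cases. The use of overlapping equality tests in Lemma~\ref{lem:undec} is a classical device; see~\cite{HH70}.

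\smallskip
\noindent\textbf{Parikh automata and regularity.}
Regularity is decidable for unambiguous constrained automata~\cite{CFM13}, and regular separability is decidable for Parikh automata~\cite{CCLP17}. The latter result decides regularity for semilinear functions with two possible values, and its technique underlies Lemma~\ref{lem:family}. With string outputs, separating languages is not enough: one must also find which output position a run describes once its side condition is dropped. This is the role of Lemma~\ref{lem:key}.

\smallskip
\noindent\textbf{Regular functions.}
Regular functions are generated by one-way transductions together with the maps of reversal and duplication~\cite{BS20}, which makes them a natural base for a logic with $\map$. Machine-independent characterisations have been given using origin information~\cite{Boj14} and conjectured using communication protocols~\cite{YBLS26}. Theorem~\ref{thm:main} is of a different kind: it singles out the regular functions, among the semilinear ones, by the decidability of a constraint language.

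\section{Conclusion}\label{sec:conc}

We have determined when $\map_f$ can be added to the straight-line theory of string sequences with regular operations, for total $f$ that is semilinear, polyregular or computed by a copyful streaming string transducer. In each class, decidability is retained exactly for the regular functions. For semilinear $f$ the criterion is decidable, although our argument gives no complexity bound. We make no claim about functions outside these classes, or about callbacks that read other variables of the formula.

\end{document}
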